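\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Sharp rate limits for smooth time-invariant gradient rules\\ in strongly monotone games with link-dependent delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast $N$ players can compute the Nash equilibrium of a strongly monotone game with condition number $\kappa$. Each player uses only its own partial gradient, evaluated at states which are up to $\tau\geq1$ rounds old, and every link has its own delay. We consider deterministic update rules which start at rest and are differentiable there. For $N\geq96$ and $\kappa\geq10^3$, we show that the best worst-case time constant of time-invariant rules is $\Theta(\tau\sqrt N\,\kappa\log\kappa)$. The lower bound allows player-dependent rules, unlimited memory and periodic schedules of period up to $(\tau+1)/2$. In contrast, a schedule of period $\tau+1$ achieves $O(\tau\kappa)$. If the players share a rule with a fixed number $d$ of internal states per coordinate, the best time constant becomes $\Theta_d(\tau\sqrt N\,\kappa^{1+1/(2d-1)})$. The lower bounds use quadratic games, and the matching algorithm handles nonlinear games, private constraint sets and time-varying delays. The proofs rely on Hadamard matrices, the Poisson formula and noncausal multipliers.
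\end{abstract}

\section{Introduction}

Users of a power grid or a communication network often have no model of their own costs. They can measure a marginal cost and react to it. The measurement reflects decisions which the other users made some time ago, and this time differs from one user to the next. The simplest way to react is to run a fixed feedback law, such as gradient play with a constant step-size, possibly with momentum or prediction. Such a law needs no schedule shared across the network. It is then natural to ask how much speed the best fixed law must give up in order to tolerate the delays.

Zhu and Frazzoli~\cite{ZF} analyze constant-step gradient play in this model. For a $\rho$-strongly monotone and $L$-Lipschitz game map, their Theorem~4.2 asserts convergence if the maximum delay satisfies $\tau<\rho/(4NL)$. Since $\rho\leq L$, the condition admits no positive integer delay. It also involves the number of players, which plays no role in the delay-free theory. One may ask whether this dependence is real, and whether it can be avoided by memory or by player-dependent step-sizes. The latter extension is listed as a future direction in~\cite{ZF}.

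\emph{Literature review.} Bounded link-dependent delays form the partially asynchronous model of~\cite{BT}. Particular algorithms for games with delays or asynchronous updates are analyzed in, e.g.,~\cite{ACC,CBGC,FAA,WYZJ}. Lower bounds for whole classes of algorithms are available when the entire gradient has one common delay; see~\cite{ASS} for quadratic minimization and the recent paper~\cite{CS} for monotone variational inequalities. There the delay costs a factor of order $\tau$, and~\cite{CS} attains this factor by waiting between queries. Coordinate-dependent staleness is studied in~\cite{CCT}, which shows that inconsistent reads limit the parallelism of stochastic coordinate descent to about the square root of the dimension. That lower bound concerns one algorithm.

A second set of papers treats an algorithm as a controller and bounds the rates of all linear time-invariant methods. This is done in~\cite{LS,UPS,WCJG} for minimization, and in~\cite{ZBLG} for games within the framework of sector constraints. In particular,~\cite{WCJG} shows that periodic schedules cannot beat time-invariant methods in delay-free quadratic minimization. For unstable plants, on the other hand, time-invariant control has a limited delay margin~\cite{MM}, which periodic control can exceed~\cite{MD}. To our knowledge, neither line of work gives the optimal rate of time-invariant rules under link-dependent delays, or its dependence on memory.

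\emph{Contributions.} We consider deterministic rules which are driven by the player's own partial gradient, start at rest and are differentiable there. The rules may be time-invariant or have any period $p\leq(\tau+1)/2$. Let $\kappa\triangleq L/\rho$. For $N\geq96$ and $\kappa\geq10^3$, we determine the order of the optimal worst-case time constant in two scenarios:

[Scenario One] The rules may differ between players and have unlimited memory. The optimal time constant is $\Theta(\tau\sqrt N\,\kappa\log\kappa)$.

[Scenario Two] The players use the same rule, with at most $d$ internal states per coordinate. The optimal time constant is $\Theta(\tau\sqrt N\,\kappa^{1+1/(2d-1)})$, with constants depending on $d$.

In particular, the time constant of the algorithm in~\cite{ZF} is at least of order $\tau\sqrt N\kappa^2$ for every constant step-size. Additional states reduce $\kappa^2$ to $\kappa^{4/3},\kappa^{6/5},\ldots$ and finally to $\kappa\log\kappa$, but they never remove $\sqrt N$. One family of time-invariant algorithms attains all these bounds. The familiar device of waiting, which has period $\tau+1$, achieves $O(\tau\kappa)$. Hence a sufficiently long shared schedule is worth a factor of order at least $\sqrt N\log\kappa$, in contrast with the setting of~\cite{WCJG}.

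\section{Problem formulation}\label{sec:formulation}

This section introduces the games, the delays and the class of update rules.

\subsection{Games with link-dependent delays}

Each player $i\in V\triangleq\{1,\ldots,N\}$ chooses a state $x_i$ in a non-empty, convex and compact set $X_i\subseteq\real^{n_i}$. Its objective function $f_i$ is smooth, and convex in $x_i$. Let $X\triangleq\prod_iX_i$, and let $F\triangleq(\nabla_{x_i}f_i)_{i\in V}$ be the game map.

\begin{assumption}\label{asm:game}
There are $0<\rho\leq L$ such that $\langle F(x)-F(x'),x-x'\rangle\geq\rho\|x-x'\|^2$ and $\|F(x)-F(x')\|\leq L\|x-x'\|$ for all $x,x'\in X$.
\end{assumption}

The game then has a unique Nash equilibrium $\tilde x$, characterized by $-F(\tilde x)\in\mathcal N_X(\tilde x)$, where $\mathcal N_X$ is the normal cone~\cite{FP}. Fix an integer $\tau\geq1$. At time $k\geq0$, player~$i$ observes
\[
D_i(k)\triangleq F_i\big((x_j(k-\tau_{ij}(k)))_{j\in V}\big).
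\]
The delays $\tau_{ij}(k)\in\{0,\ldots,\tau\}$ are unknown, except that $\tau_{ii}(k)=0$. We set $x(k)=x(0)$ for $k<0$. In~\cite{ZF}, $D_i(k)$ is estimated by central differences. These are exact for the quadratic games in our lower bounds, and Theorem~\ref{thm:upper} allows for gradient errors.

The lower bounds only use the following \emph{test games}. The states are scalar, $X_i=[-1,1]$, $x(0)=0$ and
\[
f_i(x)=\frac\rho2(x_i-\tilde x_i)^2+\frac L3(x_i-\tilde x_i)\sum_{j}B_{ij}(x_j-\tilde x_j),
\]
where $\tilde x\in X$ and $B$ is real and skew-symmetric with $\|B\|\leq2$. Thus $F(x)=(\rho I+\frac L3B)(x-\tilde x)$, and Assumption~\ref{asm:game} holds whenever $\kappa\geq2$.

\subsection{Update rules}

\begin{definition}\label{def:rule}
A smooth rule of period $p$ for player~$i$ in the test games is a recursion
\[
\xi_i(k+1)=\Phi_{i,k}(\xi_i(k),D_i(k)),\qquad x_i(k)=\Psi_{i,k}(\xi_i(k))\in X_i,\qquad \xi_i(0)=0,
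\]
whose internal state $\xi_i$ lies in a real normed space. The maps $\Phi_{i,k}$ and $\Psi_{i,k}$ are $p$-periodic in $k$, vanish at the origin and are Fr\'echet differentiable there. They may depend on $N,\tau,\rho,L$, but not on $B$, $\tilde x$ or the delays. The order of the rule is the dimension of the normed space, which may be infinite.
\end{definition}

The case $p=1$ is that of time-invariant rules. It includes projected gradient play, i.e., Algorithm~2 of~\cite{ZF}, which has order one. It also includes the heavy-ball and optimistic variants with constant parameters. The extragradient method has period two.

\begin{definition}\label{def:rate}
The players' rules attain the rate $\sigma>0$ if, for every test matrix $B$ and every delay sequence, there are a constant $C$ and a neighborhood of the origin such that
\[
\|x(k)-\tilde x\|\leq Ce^{-\sigma k}\|x(0)-\tilde x\|
\]
for all $k\geq0$ and all $\tilde x$ in the neighborhood. We refer to $1/\sigma$ as a time constant.
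\end{definition}

This is a local requirement on a small class of games. Our algorithms will satisfy it globally and for all games under Assumption~\ref{asm:game}.

\section{Preliminaries}\label{sec:preliminaries}

In this section, we translate a convergence rate into constraints on transfer functions. We assume that $N\geq96$, $\kappa\geq2$, and that smooth rules of period $p\leq(\tau+1)/2$ attain the rate $\sigma$. Let $m\geq4$ be the largest power of two with $24m\leq N$, and define
\[
\ell\triangleq\Big\lfloor\frac{\tau+1}p\Big\rfloor-1\geq1,\qquad \chi\triangleq\sqrt m\,\ell,\qquad \mathbb D\triangleq\{\zeta\in\cplx:|\zeta|<e^{\sigma p}\}.
\]
Since $m>N/48$ and $3\ell p\geq(\ell+2)p>\tau$, we have
\begin{equation}\label{e:chi}
\chi p\geq\tau\sqrt N/21.
\end{equation}
A \emph{pattern} is a square matrix with entries in $\{0,1\}$ and zero diagonal. The symbol $\circ$ denotes the entrywise product.

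\begin{lemma}\label{lem:transfer}
There are analytic functions $R_i$ on $\mathbb D$, real on the real axis, with the following properties, where $w_i\triangleq1/R_i$:
\begin{enumerate}
\item[(P1)] $R_i$ is determined by the rule of player~$i$, and $R_i(1)=\kappa/3$. If the rule has order at most $d$, then $R_i$ is a strictly proper rational function of $1/\zeta$ of degree at most $d$.
\item[(P2)] Let $T$ be a pattern and $B$ a test matrix supported on $J\times J$, with $J\subseteq V$. If $\zeta\in\mathbb D$ and $R_i(\zeta)\neq0$ for all $i\in J$, then the $J\times J$ matrix $\diag(w_i(\zeta))+B+(\zeta^\ell-1)B\circ T$ is nonsingular.
\end{enumerate}
\end{lemma}

\textbf{Proof:} For $np\leq k<(n+1)p$ and $j\neq i$, let player~$i$ receive $x_j((n-\ell T_{ij})p)$. These delays are at most $p-1+\ell p\leq\tau$.

Take $\tilde x=\epsilon a$ with $a\in\real^N$. All signals vanish when $\epsilon=0$. By the chain rule and induction on $k$, they are differentiable in $\epsilon$ at zero. We keep the same symbols for the derivatives. They obey the linearized rules, and Definition~\ref{def:rate} gives $\|x(k)-a\|\leq Ce^{-\sigma k}\|a\|$. During the $n$-th period,
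\[
D_i(k)=\rho x_i(k)-\frac L3u_i(n),\qquad u_i(n)\triangleq r_i-\sum_jB_{ij}x_j((n-\ell T_{ij})p),\qquad r\triangleq\Big(\frac3\kappa I+B\Big)a.
\]
Composing the linearized rule over one period yields
\[
\xi_i((n+1)p)=\mathsf A_i\xi_i(np)+\mathsf b_iu_i(n),\qquad x_i(np)=\mathsf c_i\xi_i(np),
\]
where $\mathsf A_i,\mathsf b_i,\mathsf c_i$ do not depend on $n,B,T,a$. Define the formal power series $R_i(\zeta)\triangleq\sum_{n\geq1}\mathsf c_i\mathsf A_i^{n-1}\mathsf b_i\zeta^n$ and $Y(\zeta)\triangleq(1-\zeta)\sum_{n\geq0}x(np)\zeta^n$. With $R\triangleq\diag(R_i)$, they satisfy
\begin{equation}\label{e:loop}
\big(I+R(\zeta)[B+(\zeta^\ell-1)B\circ T]\big)Y(\zeta)=R(\zeta)r.
\end{equation}
By the convergence estimate, $Y$ is analytic on $\mathbb D$ and $Y(1)=a$. The choice $B=0$ shows that each $R_i$ is analytic on $\mathbb D$ with $R_i(1)=\kappa/3$. For finite order, $R_i=\mathsf c_i(\zeta^{-1}I-\mathsf A_i)^{-1}\mathsf b_i$. This proves (P1).

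Hence~\eqref{e:loop} holds at every point of $\mathbb D$. The vector $r$ ranges over $\real^N$, so the range of the matrix on the left contains that of $R(\zeta)$. This matrix is block diagonal with respect to $J$ and $V\setminus J$. Its $J\times J$ block is therefore surjective, which gives (P2).\oprocend

Apply (P2) with $J=\{i,j\}$, $T=0$ and $B_{ij}=-B_{ji}=t\in[0,1]$. We obtain $w_iw_j+t^2\neq0$ wherever $R_iR_j\neq0$. So $R_iR_j$ omits $(-\infty,-1]$. As in the solution of the gain margin problem~\cite{Tan,WCJG}, we open this slit by a square root. The principal branch
\begin{equation}\label{e:G}
G_{ij}\triangleq(1+R_iR_j)^{-1/2}\quad\text{is analytic on $\mathbb D$, with}\quad \re G_{ij}>0,\quad G_{ij}(1)\leq3/\kappa.
\end{equation}

We next show that delays force most pairs to stay away from the slit. It is classical that an entrywise product with a pattern can enlarge the norm of an $m\times m$ matrix by a factor of order $\sqrt m$; see, e.g.,~\cite{Ben}. We need a version in which the effect on one vector is prescribed exactly.

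\begin{lemma}\label{lem:hadamard}
There are $v\in\{1,\ii\}^{6m}$ and a $6m\times6m$ pattern $T$ such that, for every $e\in\cplx^{6m}$, some real skew-symmetric matrix $H$ satisfies
\[
Hv=0,\qquad(H\circ T)v=e,\qquad\|H\|\leq23\|e\|_\infty/\sqrt m.
\]
\end{lemma}

\textbf{Proof:} Take the Sylvester--Hadamard matrix of order $m$, and replace its first row, which consists of ones, by a copy of the second. The resulting sign matrix $U$ satisfies $U\one=0$ and $UU^T=m(I+E)$, where $E_{12}=E_{21}=1$ and the other entries of $E$ vanish. Thus $\|U\|=\sqrt{2m}$. For $a\in\real^m$, let
\[
T_0\triangleq\tfrac12(\one\one^T+U),\qquad Q\triangleq(I-\tfrac1m\one\one^T)\diag(a)U.
\]
Then $Q\one=Q^T\one=0$. The vector $(Q\circ T_0)\one$ is the diagonal of $\frac12QU^T$, which equals $\frac12((m-1)I-E)a$. It can be made equal to any $b\in\real^m$, with $\|a\|_\infty\leq2\|b\|_\infty/(m-2)\leq4\|b\|_\infty/m$. Denote the corresponding matrix by $Q[b]$. We have $\|Q[b]\|\leq4\sqrt2\|b\|_\infty/\sqrt m$.

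Split the $6m$ indices into three groups of size $2m$, labeled by $g$ modulo $3$. On each group let $v=(\one,\ii\one)$. If $e=(e',e'')$ on group $g$, define the $(g,g+1)$ blocks of two matrices $Z$ and $T$ as
\[
\begin{pmatrix}Q[\re e']&Q[\im e']\\Q[\re e'']&Q[\im e'']\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}T_0&T_0\\T_0&T_0\end{pmatrix},
\]
respectively. All other blocks are zero. Then $Zv=Z^Tv=0$, $(Z\circ T)v=e$ and $Z^T\circ T=0$. So $H\triangleq Z-Z^T$ satisfies both equations, and $\|H\|\leq2\|Z\|\leq16\sqrt2\|e\|_\infty/\sqrt m$.\oprocend

Let $\delta(\zeta)\triangleq\sqrt m\,|\zeta^\ell-1|/23$. We call a pair of players $\{i,j\}$ \emph{critical} at $\zeta\in\mathbb D$ if $R_i(\zeta)R_j(\zeta)\neq0$ and, for some $t\in[0,1]$,
\begin{equation}\label{e:critical}
|w_i(\zeta)w_j(\zeta)+t^2|\leq\delta(\zeta)\max\{|w_i(\zeta)|,|w_j(\zeta)|\}.
\end{equation}

\begin{proposition}\label{pro:critical}
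At no point of $\mathbb D$ are there $6m$ disjoint critical pairs.
\end{proposition}

\textbf{Proof:} If $\delta(\zeta)=0$, no pair is critical, because $w_iw_j+t^2\neq0$. Assume that $\delta(\zeta)>0$ and that $6m$ disjoint pairs are critical. Let $J$ be their union. In each pair, name the players so that $|w_i|\leq|w_j|$, call $i$ the leader, and let $t_i$ satisfy~\eqref{e:critical}. Then $\epsilon_i\triangleq-(w_iw_j+t_i^2)/w_j$ has modulus at most $\delta(\zeta)$.

Apply Lemma~\ref{lem:hadamard} to the leaders with $e_i=\epsilon_iv_i/(\zeta^\ell-1)$. It gives $\|H\|\leq1$. Extend $H$ and $T$ by zeros. In each pair put $S_{ij}=-S_{ji}=t_i$ and $v_j\triangleq t_iv_i/w_j$, and let the other entries of $S$ vanish. Then $B\triangleq S+H$ is a test matrix and $B\circ T=H\circ T$. Multiply the matrix in (P2) by $v\neq0$. In each pair, the two resulting entries are
\[
w_iv_i+t_iv_j+\epsilon_iv_i=0,\qquad w_jv_j-t_iv_i=0.
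\]
This contradicts (P2).\oprocend

\subsection{Notations and notions}

Logarithms are natural unless a base is shown, and $\mathbb P_Z$ is the projection onto a closed convex set $Z$. For a sequence $z(0),z(1),\ldots$ and $\sigma>0$, we write
\[
\|z\|_{\sigma,K}^2\triangleq\sum_{k=0}^Ke^{2\sigma k}\|z(k)\|^2,\qquad\|z\|_\sigma\triangleq\|z\|_{\sigma,\infty},\qquad\hat z(\omega)\triangleq\sum_{k\geq0}z(k)e^{(\sigma+\ii\omega)k}.
\]
The following lemma is independent of the rest of this section and will serve for the upper bound. It is an instance of the multiplier method of~\cite{ZaFa}, with exponential weights as in~\cite{Fre}. The multiplier is the real part of the loop's own frequency response.

\begin{lemma}\label{lem:multiplier}
Let $\mathcal A$ be a monotone set-valued map with $0\in\mathcal A(0)$. Let $\mu,\sigma>0$ and $a_n\geq0$ satisfy $\sum_{n\geq1}a_ne^{2\sigma n}\leq1+\mu/2$. Suppose that $\|f\|_\sigma<\infty$ and
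\begin{equation}\label{e:inclusion}
(1+\mu)z(k)-\sum_{n=1}^ka_nz(k-n)+g(k)=f(k),\qquad g(k)\in\mathcal A(z(k)),
\end{equation}
for all $k\geq0$. With $M(\omega)\triangleq1+\mu-\sum_na_ne^{\sigma n}\cos n\omega$, it holds that
\[
\|z\|_\sigma\leq\frac2\mu\|f\|_\sigma,\qquad\frac1{2\pi}\int_{-\pi}^\pi M(\omega)^2\|\hat z(\omega)\|^2d\omega\leq\|f\|_\sigma^2.
\]
\end{lemma}

\textbf{Proof:} Since $\langle g(k),z(k)\rangle\geq0$, we have $(1+\mu)\|z(k)\|\leq\sum_na_n\|z(k-n)\|+\|f(k)\|$. Young's inequality gives $(1+\mu)\|z\|_{\sigma,K}\leq(1+\mu/2)\|z\|_{\sigma,K}+\|f\|_\sigma$ for every finite $K$. This proves the first estimate, and then $\|g\|_\sigma<\infty$ by~\eqref{e:inclusion}.

Extend $z$ and $g$ by zero to negative times, and let $S\triangleq\sum_ke^{2\sigma k}\langle g(k),z(k)\rangle\geq0$. By monotonicity,
\[
\langle g(k),z(k-n)\rangle+\langle g(k-n),z(k)\rangle\leq\langle g(k),z(k)\rangle+\langle g(k-n),z(k-n)\rangle.
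\]
Together with Parseval's identity, this yields
\begin{align*}
\frac1{2\pi}\int_{-\pi}^\pi M\re\langle\hat g,\hat z\rangle\,d\omega
&=(1+\mu)S-\frac12\sum_na_n\sum_ke^{2\sigma k}\big(\langle g(k),z(k-n)\rangle+\langle g(k-n),z(k)\rangle\big)\\
&\geq\Big(1+\mu-\frac12\sum_na_n(1+e^{2\sigma n})\Big)S\geq0.
\end{align*}
By~\eqref{e:inclusion}, $M\|\hat z\|^2+\re\langle\hat g,\hat z\rangle=\re\langle\hat f,\hat z\rangle$. Multiply by $M$, integrate and apply the Cauchy--Schwarz inequality to obtain the second estimate.\oprocend

\section{Lower bounds and matching algorithms}\label{sec:main}

We first prove the lower bounds for the two scenarios, and then give an algorithm which attains both.

\subsection{Scenario one: player-dependent rules of any order}

By Proposition~\ref{pro:critical}, most pairs must keep a margin which grows linearly with the frequency. The Poisson kernel decays quadratically, so each octave of frequencies contributes the same amount to the value at $\zeta=1$. By~\eqref{e:G}, the total cannot exceed $3/\kappa$. The logarithm below counts the octaves.

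\begin{theorem}\label{thm:one}
Suppose the following hold:
\begin{enumerate}
\item[(A1)] $N\geq96$ and $\kappa\geq10^3$;
\item[(A2)] the players use smooth rules with a common period $p\leq(\tau+1)/2$;
\item[(A3)] the rules attain the rate $\sigma$.
\end{enumerate}
Then $1/\sigma\geq c\,\tau\sqrt N\,\kappa\log\kappa$, where $c>0$ is an absolute constant.
\end{theorem}

\textbf{Proof:} The function $\Gamma_{ij}\triangleq\re\frac{G_{ij}}{1+G_{ij}}$ is positive and harmonic on $\mathbb D$, and $\Gamma_{ij}(1)\leq3/\kappa$. We first show that the pair $\{i,j\}$ is critical at $\zeta$ whenever
\begin{equation}\label{e:small}
\Gamma_{ij}(\zeta)\leq\tfrac1{140}\min\{\sqrt m\,|\zeta^\ell-1|,1\}.
\end{equation}
Write $G=G_{ij}(\zeta)=a+\ii b$ and $\Gamma=\Gamma_{ij}(\zeta)=(a+|G|^2)/(1+2a+|G|^2)$. If $|G|\geq1/2$, then $\Gamma\geq1/5$. So~\eqref{e:small} implies $|G|<1/2$, and hence $a\leq9\Gamma/4$. Also $R_iR_j\neq0$ and $w_iw_j=G^2/(1-G^2)$. Choose $t^2=b^2/(1+b^2)$. Since $|G^2+b^2|=a|G+\ii b|\leq2a|G|$, we have
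\[
|w_iw_j+t^2|=\frac{|G^2+b^2|}{|1-G^2|(1+b^2)}\leq\frac{2a}{|1-G^2|^{1/2}}|w_iw_j|^{1/2}\leq6\Gamma\max\{|w_i|,|w_j|\}.
\]
As $6/140<1/23$, the relation~\eqref{e:critical} holds.

Now fix $12m$ disjoint pairs, and let $h$ be the average of their functions $\Gamma_{ij}$. By Proposition~\ref{pro:critical}, at each point more than half of these pairs violate~\eqref{e:small}. Therefore
\begin{equation}\label{e:h}
h(1)\leq3/\kappa,\qquad h(\zeta)\geq\tfrac1{280}\min\{\sqrt m\,|\zeta^\ell-1|,1\},\quad\forall\zeta\in\mathbb D.
\end{equation}
Let $\gamma\triangleq\sigma p$, $r\triangleq1+\gamma<e^{\sigma p}$ and $\theta\triangleq\chi\sigma p$. On the circle $|\zeta|=r$ we have $\sqrt m\,|\zeta^\ell-1|\geq\sqrt m\,\ell\gamma=\theta$. If $\theta\geq1$, the minimum principle and~\eqref{e:h} give $3/\kappa\geq1/280$, contrary to (A1). So $\theta<1$.

For $\zeta=re^{\ii\omega}$ with $|\omega|\leq1/\chi$, we have $|\zeta^\ell-1|\geq|e^{\ii\ell\omega}-1|\geq2\ell|\omega|/\pi$. Thus $h(\zeta)\geq\chi|\omega|/(140\pi)$. In addition, $|\zeta-1|^2\leq r(\gamma^2+\omega^2)$ and $r^2-1\geq r\gamma$. The Poisson formula then gives
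\[
\frac3\kappa\geq\frac1{2\pi}\int_{-\pi}^\pi\frac{r^2-1}{|re^{\ii\omega}-1|^2}h(re^{\ii\omega})\,d\omega
\geq\frac{\theta}{140\pi^2}\int_0^{1/\chi}\frac{\omega\,d\omega}{\gamma^2+\omega^2}=\frac{\theta\log(1+\theta^{-2})}{280\pi^2}.
\]
So $\kappa\theta\log(1+\theta^{-2})\leq8300$. Since $\theta<1$, it follows that
\begin{equation}\label{e:theta}
\kappa\theta\leq8300/\log2\leq12000.
\end{equation}
Consequently $\log\kappa\leq\log12000+\log(1/\theta)\leq15\log(1+\theta^{-2})$, and so $\theta\kappa\log\kappa\leq15\cdot8300$. The result follows from $1/\sigma=\chi p/\theta$ and~\eqref{e:chi}.\oprocend

\subsection{Scenario two: a common rule of order $d$}

A rule of low order cannot maintain the required margin efficiently at all frequencies, since its phase only changes near its poles and zeros.

\begin{theorem}\label{thm:two}
Suppose the following hold:
\begin{enumerate}
\item[(B1)] conditions (A1)--(A3) are satisfied;
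\item[(B2)] all players use the same rule, whose order is at most $d<\infty$.
\end{enumerate}
Then $1/\sigma\geq c_d\,\tau\sqrt N\,\kappa^{1+1/(2d-1)}$, where $c_d>0$ depends only on $d$.
\end{theorem}

\textbf{Proof:} In this proof, $\lesssim$ and $\asymp$ hide constants which depend only on $d$. We drop the player indices and regard $R$, $w$ and $G=(1+R^2)^{-1/2}$ as functions of $s\triangleq1/\zeta-1$. By (P1), $w$ is a real rational function with at most $d$ finite zeros and at most $d-1$ finite poles. None of them is at the origin, since $w(0)=3/\kappa$. Define
\[
\gamma\triangleq\min\Big\{\frac{\sigma p}2,\frac1{\chi\kappa}\Big\},\qquad W\triangleq\frac1{\chi\kappa\gamma}\geq1,\qquad\mathcal I\triangleq\Big[\gamma,\frac{\kappa\gamma}{12}\Big].
\]
With $\theta=\chi\sigma p<1$ as before,~\eqref{e:theta} gives $W=\max\{2/(\kappa\theta),1\}\lesssim1/(\kappa\theta)$. Hence $1/\sigma\gtrsim\chi p\kappa W$. By~\eqref{e:chi}, it suffices to show that $\kappa\lesssim W^{2d-1}$. Since $\sigma p<1$, we have $\gamma\leq1-e^{-\sigma p}$, and the half-plane $\re s>-\gamma$ corresponds to a subset of $\mathbb D$.

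We start with a bound on $\re w$. All pairs are alike, so by Proposition~\ref{pro:critical} none is critical anywhere. If $|w|\leq1$, take $t=|\im w|$. Then $\delta|w|<|w^2+t^2|\leq2|\re w||w|$. If $|s|\in\mathcal I$, then $\ell|s|\leq1/24$, and so $|(1+s)^{-\ell}-1|\geq\ell|s|/2$. We obtain
\begin{equation}\label{e:margin}
|\re w(s)|\geq\chi|s|/92\qquad\text{if }\re s\geq0,\ |s|\in\mathcal I,\ |w(s)|\leq1.
\end{equation}

Next we bound $w$ on the real axis. The function $G$ is positive on $(-\gamma,\infty)$. The Schwarz--Pick lemma for half-planes gives $|G'(y)|\leq G(y)/(y+\gamma)$ there, so $G(y)/(y+\gamma)$ is non-increasing. For $y\in\mathcal I$, it follows that $G(y)\leq6y/(\kappa\gamma)\leq1/2$. Thus $|w(y)|=G(y)/\sqrt{1-G(y)^2}$ lies between $G(y)$ and $2G(y)$, and is at most $1/\sqrt3$. Combining these facts with~\eqref{e:margin}, we see that $\varphi(y)\triangleq|w(y)|/(\chi y)$ satisfies
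\begin{equation}\label{e:level}
1/92\leq\varphi(y)\leq12W,\qquad\varphi(y')\leq4\varphi(y),\qquad\text{for }y\leq y'\text{ in }\mathcal I.
\end{equation}

The moduli of the zeros and poles of $w$ divide $(0,\infty)$ into at most $2d$ open intervals, which we call gaps. Let $(\alpha_-,\alpha_+)$ be a gap. Its \emph{slope} $n$ is the number of zeros minus the number of poles of modulus at most $\alpha_-$, counted with multiplicity. We can write $w(s)$ as $\lambda s^n$, with $\lambda\neq0$ real, times at most $2d-1$ factors. Each has the form $(1-q/s)^{\pm1}$ with $|q|\leq\alpha_-$, or $(1-s/q)^{\pm1}$ with $|q|\geq\alpha_+$. So there is $\Lambda>1$, depending only on $d$, such that
\begin{equation}\label{e:monomial}
\Big|\frac{w(s)}{\lambda s^n}-1\Big|\leq\frac14\quad\text{and}\quad\Big|\frac{w(s)}{\lambda s^n}-1\Big|\lesssim\frac{\alpha_-}{|s|}+\frac{|s|}{\alpha_+}\qquad\text{if }\Lambda\alpha_-\leq|s|\leq\frac{\alpha_+}\Lambda.
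\end{equation}
Let $[y_-,y_+]\triangleq\mathcal I\cap[\Lambda\alpha_-,\alpha_+/\Lambda]$, and discard the gaps for which this set is empty. These intervals cover $\mathcal I$ except for a set of logarithmic length at most $2(2d-1)\log\Lambda$. Hence
\begin{equation}\label{e:product}
\kappa\lesssim\prod_{\rm gaps}y_+/y_-.
\end{equation}
By~\eqref{e:monomial}, $\varphi(y)\asymp\varphi(y_-)(y/y_-)^{n-1}$ on $[y_-,y_+]$. We distinguish three cases.
\begin{itemize}
\item If $n\geq2$, then $y_+/y_-\lesssim1$ by~\eqref{e:level}.
\item If $n\leq0$, then $y_+/y_-\lesssim\varphi(y_-)/\varphi(y_+)$.
\item If $n=1$, then $\lambda\ii y$ is purely imaginary, and $|w(\ii y)|\leq\frac53|w(y)|<1$ on $[y_-,y_+]$. By~\eqref{e:margin} and~\eqref{e:monomial}, $1\lesssim\varphi(y_-)(\alpha_-/y+y/\alpha_+)$ on this interval. If the gap is bounded, the choice $y=\sqrt{y_-y_+}$ gives $y_+/y_-\lesssim W^2$. If it is unbounded, the choice $y=y_+$ gives $y_+/y_-\lesssim\varphi(y_-)$.
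\end{itemize}
By~\eqref{e:level}, the bounds for the gaps with $n\leq0$ and for a possible unbounded gap with $n=1$ telescope. Their product is $\lesssim W$.

It remains to count the bounded gaps of slope one. Along the gaps of slope one, the number of zeros of modulus at most $\alpha_-$ is positive and strictly increasing. If it reaches $d$, then $d-1$ poles also have modulus at most $\alpha_-$, and the gap is unbounded. So at most $d-1$ of these gaps are bounded. Now~\eqref{e:product} yields $\kappa\lesssim W\cdot W^{2(d-1)}$, as required.\oprocend

\subsection{A matching algorithm for both scenarios}

The last proof suggests placing the poles and zeros in geometric progression. Algorithm~\ref{alg} does so by taking each gradient step from a mixture of $d$ moving averages. The player uses the fastest average as its state. Anchors with geometrically varying weights appear in recursive regularization~\cite{AZ,CL}, and a pull toward past iterates is the mechanism of negative momentum~\cite{Gid}. Here all anchors move at every step, so no schedule is needed.

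For an integer $d\geq1$, define
\[
W\triangleq(12\kappa)^{\frac1{2d-1}},\qquad\eta\triangleq\frac1{12WL},\qquad\beta\triangleq\frac1{2\tau\sqrt N},\qquad\beta_j\triangleq\beta W^{-2j},\qquad\pi_j\triangleq\frac{\beta_j}{\sum_{l=0}^{d-1}\beta_l}.
\]

\begin{algorithm}[htbp]
\caption{Gradient play with $d$ moving averages}\label{alg}
\textbf{Require:} Player~$i$ picks $x_i(0)\in X_i$ and sets $y_i^j(0)=x_i(0)$ for $j=0,\ldots,d-1$.

\textbf{Ensure:} At time $k\geq0$, player~$i$ measures $D_i(k)$ with an error $\varepsilon_i(k)$ and computes
\begin{align*}
z_i(k)&=\mathbb P_{X_i}\Big[\sum_{j=0}^{d-1}\pi_jy_i^j(k)-\eta\big(D_i(k)+\varepsilon_i(k)\big)\Big],\\
y_i^j(k+1)&=(1-\beta_j)y_i^j(k)+\beta_jz_i(k),\qquad j=0,\ldots,d-1,\\
x_i(k+1)&=y_i^0(k+1).
\end{align*}
\end{algorithm}

On the test games with $\varepsilon=0$, this is a common smooth rule of period one and order $d$. For $d=1$, it is a relaxed form of Algorithm~2 in~\cite{ZF}.

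\begin{theorem}\label{thm:upper}
Suppose the following hold:
\begin{enumerate}
\item[(C1)] the game satisfies Assumption~\ref{asm:game}, and all delays are at most $\tau$;
\item[(C2)] $2d-1\leq\log_2(12\kappa)$, i.e., $W\geq2$.
\end{enumerate}
Let $1/\sigma=192\,d\,W\kappa\tau\sqrt N$. For any $x(0)\in X$ and $k\geq1$, Algorithm~\ref{alg} satisfies
\[
\|x(k)-\tilde x\|\leq e^{-\sigma k}\Big(252\,W\kappa\,\|x(0)-\tilde x\|+\frac8\rho\|\varepsilon\|_{\sigma,k-1}\Big).
\]
\end{theorem}

\textbf{Proof:} Translate the coordinates so that $\tilde x=0$. Let $\mu\triangleq\eta\rho$. Then $\mu=W^{-2d}\leq1/24$, $\sigma=\mu\beta/(8d)$ and $4\sigma\leq\beta_j$ for all $j\leq d-1$. Define
\begin{align*}
&a_n\triangleq\sum_j\pi_j\beta_j(1-\beta_j)^{n-1},&&\mathcal A\triangleq\eta F-\mu I+\mathcal N_X,\\
&e(k)\triangleq F(z(k))-D(k)-\varepsilon(k),&&f(k)\triangleq\eta e(k)+\sum_j\pi_j(1-\beta_j)^kx(0).
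\end{align*}
The map $\mathcal A$ is monotone and $0\in\mathcal A(0)$. After we expand the moving averages, the projection step becomes~\eqref{e:inclusion}. Since $\pi_j/\beta_j\leq1/\beta$, we also have
\[
\sum_na_ne^{2\sigma n}\leq\sum_j\frac{\pi_j\beta_j}{\beta_j-2\sigma}\leq1+4\sigma\sum_j\frac{\pi_j}{\beta_j}\leq1+\frac\mu2.
\]

We first bound the function $M$ of Lemma~\ref{lem:multiplier} from below. Let $\lambda\triangleq|e^{\ii\omega}-1|$ and $t\triangleq\lambda/\beta$. Using $\pi_j\geq\frac34W^{-2j}$, we obtain
\begin{align*}
M(\omega)-\frac\mu2&\geq\sum_na_n(1-\cos n\omega)=\sum_j\pi_j\frac{(1-\beta_j/2)\lambda^2}{(1-\beta_j)\lambda^2+\beta_j^2}\\
&\geq\sum_j\frac{\pi_j}2\min\Big\{1,\frac{\lambda^2}{\beta_j^2}\Big\}\geq\frac38\max_j\min\{W^{-2j},t^2W^{2j}\}.
\end{align*}
If $W^{-2j-1}\leq t\leq W^{-2j+1}$, the $j$-th minimum is at least $t/W$. If $t>W$, the minimum for $j=0$ equals one. If $t<W^{1-2d}$, then $\mu>t/W$. In all cases,
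\[
M(\omega)\geq\max\Big\{\frac\mu2,\frac3{8W}\min\{t,2\}\Big\}.
\]
Let $q(k)\triangleq z(k)-x(k)$. The sequence $q(k)+(1-\beta)^kx(0)$ is obtained from $z$ by a causal filter with frequency response $s/(s+\beta)$, where $s\triangleq e^{-\sigma-\ii\omega}-1$. We have $|s|\leq\lambda+\sigma$, $|s+\beta|\geq\beta-\sigma$ and $\sigma/\beta\leq\min\{M(\omega)/4,1/192\}$. Therefore
\begin{equation}\label{e:filter}
\Big|\frac s{s+\beta}\Big|\leq\frac\beta{\beta-\sigma}\min\Big\{t+\frac\sigma\beta,2\Big\}\leq\frac{192}{191}\Big(\frac{8W}3+\frac14\Big)M(\omega)\leq3WM(\omega).
\end{equation}
Also, the sequence $(1-\beta_j)^k$ has weighted norm at most $\beta_j^{-1/2}$, since $(1-\beta_j)e^{2\sigma}\leq1$.

Fix a finite $K$. For $k>K$, replace $f(k)$ by zero and continue $z$ and $g$ by solving~\eqref{e:inclusion}. Each step is a variational inequality for a continuous map on a compact convex set, so it has a solution~\cite{FP}. Apply Lemma~\ref{lem:multiplier} and~\eqref{e:filter} to the continued sequences. They agree with the original ones up to time $K$, and so
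\begin{equation}\label{e:gain}
\|z\|_{\sigma,K}\leq\frac2\mu\|f\|_{\sigma,K},\qquad\|q\|_{\sigma,K}\leq3W\|f\|_{\sigma,K}+\beta^{-1/2}\|x(0)\|.
\end{equation}

We now estimate the effect of the delays. We have $x(k+1)-x(k)=\beta q(k)$, with $q(k)\triangleq0$ for $k<0$. The point at which $D_i(k)$ is evaluated lies in $X$, within distance $\beta\sum_{n=1}^\tau\|q(k-n)\|$ of $x(k)$. Summing the squared errors of the players gives
\[
\|e(k)\|\leq L\|q(k)\|+L\sqrt N\beta\sum_{n=1}^\tau\|q(k-n)\|+\|\varepsilon(k)\|.
\]
Since $\sqrt N\beta\tau e^{\sigma\tau}\leq1$, it follows that $\|e\|_{\sigma,K}\leq2L\|q\|_{\sigma,K}+\|\varepsilon\|_{\sigma,K}$. Moreover, $\sum_j\pi_j\beta_j^{-1/2}\leq2\beta^{-1/2}$ and $6\eta LW=1/2$. With~\eqref{e:gain}, the definition of $f$ gives
\[
\|f\|_{\sigma,K}\leq\tfrac12\|f\|_{\sigma,K}+(2+2\eta L)\beta^{-1/2}\|x(0)\|+\eta\|\varepsilon\|_{\sigma,K}.
\]
Thus $\|f\|_{\sigma,K}\leq5\beta^{-1/2}\|x(0)\|+2\eta\|\varepsilon\|_{\sigma,K}$. Finally, apply the Cauchy--Schwarz inequality to $x(k)=(1-\beta)^kx(0)+\sum_{n=1}^k\beta(1-\beta)^{n-1}z(k-n)$. With $K=k-1$, we obtain
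\[
e^{\sigma k}\|x(k)\|\leq\|x(0)\|+2\sqrt\beta\,\|z\|_{\sigma,K}\leq\frac{21}\mu\|x(0)\|+\frac{8\eta}\mu\|\varepsilon\|_{\sigma,K}.
\]
This is the claimed estimate.\oprocend

\begin{corollary}\label{cor}
Let $N\geq96$, $\kappa\geq10^3$ and $1\leq p\leq(\tau+1)/2$. The infimum of the time constants attained by smooth rules of period $p$ is $\Theta(\tau\sqrt N\kappa\log\kappa)$. For a common rule of order at most $d$, it is $\Theta(\tau\sqrt N\kappa^{1+1/(2d-1)})$, with constants depending only on $d$.
\end{corollary}

\textbf{Proof:} The lower bounds are Theorems~\ref{thm:one} and~\ref{thm:two}. A rule of period one also has period $p$, so Theorem~\ref{thm:upper} applies. For the first upper bound, take the largest $d$ allowed by (C2). Then $W<8$ and $d=O(\log\kappa)$. For the second, use the given $d$ if (C2) holds. Otherwise $\kappa$ is bounded in terms of $d$, and order one suffices.\oprocend

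\section{Discussions}\label{sec:discussion}

\subsection{Comparison with rules of period $\tau+1$}

The restriction on the period is sharp up to a factor of two. To see this, we combine waiting, as in~\cite{CS}, with the forward-reflected method of~\cite{MT}. Both ingredients are known, and we include the short analysis for completeness.

\begin{proposition}\label{pro:clock}
There is a common smooth rule of period $\tau+1$ and order two with time constant $6(\tau+1)\kappa$. The same method converges globally at this rate in every game satisfying Assumption~\ref{asm:game}.
\end{proposition}

\textbf{Proof:} The players hold a joint state $x^n$ during the $n$-th block of $\tau+1$ rounds. In the last round of the block they observe $F^n\triangleq F(x^n)$, whatever the delays are. They then set $x^{n+1}=\mathbb P_X[x^n-(2F^n-F^{n-1})/(4L)]$, with $F^{-1}\triangleq0$. For $n\geq1$, let $u^n\triangleq x^n-\tilde x$, $\Delta^n\triangleq x^n-x^{n-1}$ and
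\[
E_n\triangleq\|u^n\|^2-\frac1{2L}\langle F^n-F^{n-1},u^n\rangle+\frac14\|\Delta^n\|^2.
\]
Then $\frac34\|u^n\|^2\leq E_n\leq\frac54\|u^n\|^2+\frac12\|\Delta^n\|^2$. The projection step gives
\[
\Big\langle2\Delta^{n+1}+\frac1{2L}\big(F^{n+1}-(F^{n+1}-F^n)+(F^n-F^{n-1})\big),u^{n+1}\Big\rangle\leq0.
\]
We use $\langle F^{n+1},u^{n+1}\rangle\geq\rho\|u^{n+1}\|^2$ and $|\langle F^n-F^{n-1},\Delta^{n+1}\rangle|\leq\frac L2(\|\Delta^n\|^2+\|\Delta^{n+1}\|^2)$ to obtain
\[
E_n\geq E_{n+1}+\frac1{2\kappa}\|u^{n+1}\|^2+\frac12\|\Delta^{n+1}\|^2\geq\Big(1+\frac2{5\kappa}\Big)E_{n+1}\geq e^{1/(3\kappa)}E_{n+1}.
\]
The non-expansiveness of $\mathbb P_X$ gives $\|u^1\|\leq\frac32\|x^0-\tilde x\|$, so $E_1=O(\|x^0-\tilde x\|^2)$. The claim follows.\oprocend

\subsection{Discussion on Definition~\ref{def:rule}}

For $p=1$, the delays used in Lemma~\ref{lem:transfer} are constant in time and equal to $0$ or $\tau$. So the lower bounds for time-invariant rules already hold for fixed latencies. By Theorem~\ref{thm:upper}, time-varying delays, nonlinear game maps and active constraints increase the optimal time constants in Corollary~\ref{cor} by at most constant factors.

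The requirement that a rule starts at rest cannot be dropped. Without it, a time-invariant rule could store a counter modulo $\tau+1$ and implement Proposition~\ref{pro:clock}. Our proofs also use that the received states enter a rule only through $D_i(k)$, as they do in Algorithm~2 of~\cite{ZF}. The lower bounds do not cover protocols which exchange time stamps, relay messages or process the neighbors' states separately. Nor do they cover aperiodic step-size sequences.

\subsection{Future directions}

We have not optimized the constants or the thresholds in (A1). The proof of Theorem~\ref{thm:one} only gives $c=1/(3\cdot10^6)$, so the separation from Proposition~\ref{pro:clock} is asymptotic. Three cases remain open: (1) periods strictly between $(\tau+1)/2$ and $\tau+1$; (2) the exact dependence on $d$ for player-dependent rules; (3) games with coupled inequality constraints, whose primal-dual game map is not strongly monotone.

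\section{Conclusions}

For sufficiently large $N$ and $\kappa$, we have determined the order of the best time constant of smooth time-invariant gradient rules in strongly monotone games with link-dependent delays. Memory improves the dependence on the condition number from $\kappa^2$ to $\kappa\log\kappa$. No rule in this class removes the logarithm or the factor $\sqrt N$, whereas a shared schedule of period $\tau+1$ removes both.

\end{document}
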